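# How Far End Tests Can Compress Systems with Commuting Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-test predictive state representation (EPSR) of Rudary and Singh describes a deterministic system by $r$ predictions, where $r$ is the rank of its e-test outcome matrix. With two noncommuting actions, such a system can have $2^{r-1}$ states. We determine how much of this compression survives in deterministic systems whose $g$ actions commute, without assuming that actions can be undone. For $1\le g\le r$, the largest possible number of states is
$$\exp\big(\sqrt g\; r^{\theta(g/\ln r)+o(1)}\big),\qquad \theta(c)=\inf_{s>1}\frac{s+c\ln\zeta(s)}{2s+1},$$
where $\zeta$ is the Riemann zeta function. The exponent $\theta$ rises from $1/3$ to $1/2$ as $g$ passes through the scale $\ln r$. Exponential compression is possible exactly when $g=\Omega(r)$. For fixed $g\ge2$ we also find the leading constant in the logarithm of the number of states. Against linear PSRs the exponent does not rise: it stays at $1/3$ whenever $g=r^{o(1)}$.

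## 1 Introduction

A predictive state representation (PSR) identifies the state of a system with the predicted outcomes of a few experiments [2]. Rudary and Singh [1] showed that for deterministic systems it is enough to use *e-tests*, which check only the last observation. Their $k$-bit rotate register has an EPSR with $k+1$ tests, while its POMDP and its linear PSR both have size $2^k$.

That example depends on the order of its actions. Rotating and then flipping differs from flipping and then rotating, and these two actions already give the whole gap. In many systems, such as banks of switches, counters and timers, only the number of times each action was taken matters. We ask how far the compression extends to them.

Earlier bounds cover special cases: unambiguous automata over one letter [4], and Boolean functions on $\mathbb F_2^k$ [5]. In the first there is a single action, and in the second every action can be undone. We find that irreversible actions change the answer. They can serve as inexpensive addresses for information held by the other actions, and counting these addresses is a divisor problem.

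Let $N(g,r)$ be the largest number of states, and $M(g,r)$ the largest linear PSR size, of a deterministic system with $g$ commuting actions and an EPSR of size at most $r$. We prove the following as $r\to\infty$.

| Number of actions | Result |
|---|---|
| $r^{\varepsilon}\le g\le r$ | $\ln N=\Theta_\varepsilon\big(\sqrt{gr\ln(2r/g)}\big)$ |
| $1\le g\le r$ | $\ln N=\sqrt g\,r^{\theta(g/\ln r)+o(1)}$ |
| fixed $g\ge2$ | $\ln N\sim\Big(\dfrac{g\,r\ln^{g+1}r}{4\cdot3^{g-1}(g-1)!}\Big)^{1/3}$ |
| $g\ge2$ | $\Omega(r^{1/3}\ln r)\le\ln M\le O(g^2r^{1/3}\ln r)$ |

The upper bounds allow any finite set of observations. The examples use two.

We first fix the models, then show how a commuting system must store its state. After that we construct matching examples, prove the four results, and relate them to earlier work.

## 2 Models of Deterministic Systems

A deterministic system has finitely many states, all reachable from an initial state, and actions $[g]=\{1,\dots,g\}$. A state and an action determine an observation and a next state.

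**Tests and sizes** An s-test specifies a sequence of actions and every resulting observation. An e-test specifies the actions and only the last observation. Let $U$ and $V$ be their 0/1 outcome matrices, with one row per state and one column per test. The smallest linear PSR has size $m=\operatorname{rank}U$. The EPSR of [1] consists of a column basis of $V$, so its size is $\operatorname{rank}V$. The *diversity* [3] is the number of distinct columns of $V$.

We merge states with equal rows of $V$ and let $n$ be the number that remain. Any POMDP for the system needs $n$ states, since a hidden state of positive probability must reproduce the deterministic future of its history. If observations must be emitted by the arrival state, as in [1], then $n\cdot\operatorname{rank}V$ states suffice. Indeed, an action has at most $\operatorname{rank}V$ possible observations, and we can record the index of the last one. This factor affects none of our estimates.

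**Commuting actions** The actions *commute* if $ab$ and $ba$ lead from each state to the same merged state. The state then depends only on the vector $t\in\mathbb N^g$ of action counts, where $\mathbb N=\{0,1,\dots\}$. Both $N$ and $M$ are nondecreasing in $g$, since an action can be duplicated.

Let $F_a(t)$ be the observation obtained by taking $a$ at $t$, and let $f_{a,o}$ be the indicator of $F_a=o$. The e-test outcomes are the shifts $t\mapsto f_{a,o}(t+v)$. Their complex span $W$ has dimension $\operatorname{rank}V$.

**Rank of a function** For a function $\psi$ on a commutative monoid, let $\operatorname{rk}\psi$ be the dimension of the span of its shifts. This is the rank of the matrix $(\psi(t+v))_{t,v}$. We use two standard facts about a finite abelian group $G$.

(A) Expand a function on $Y\times G$ in characters, as $\psi(w,z)=\sum_\chi\psi_\chi(w)\chi(z)$. Each term is a linear combination of $G$-translates of $\psi$. In particular, if $Y$ is a commutative monoid, then $\operatorname{rk}\psi=\sum_\chi\operatorname{rk}\psi_\chi$.

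(B) A nonzero function on $G$ that involves $e$ characters is nonzero on at least $|G|/e$ points. This uncertainty principle [7] follows from $\|\psi\|_\infty\le e\|\hat\psi\|_\infty\le e\|\psi\|_\infty|\operatorname{supp}\psi|/|G|$.

We also use Chebyshev's estimates and the prime number theorem [11].

## 3 How a Commuting System Stores Its State

Throughout this section, fix a commuting system with $\dim W\le r$, where $r$ is large.

### 3.1 Periods and free primes

Let $S_b$ be the operator on $W$ that shifts coordinate $b$ by one. It has finitely many distinct powers. It is therefore the direct sum of a nilpotent operator and a diagonalizable operator whose eigenvalues are roots of unity.

The $S_b$ commute, so $W$ is a direct sum of joint generalized eigenspaces $W_\lambda$, with $\lambda\in\mathbb C^g$. The *order* of $\lambda$ is the least common multiple of the orders of its nonzero coordinates. Let $L$ be the least common multiple of all orders that occur. Then $S_b^{r+L}=S_b^r$ for every $b$.

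In a basis of e-tests the $S_b$ have rational matrices, so the joint eigenvalues are closed under Galois conjugation. An eigenvalue of order $d$ has $\varphi(d)$ conjugates, where $\varphi$ is Euler's function. Hence
$$\sum_{\text{conjugacy classes of }\lambda}\varphi(\operatorname{ord}\lambda)\le r.\tag{1}$$

Choose a threshold $y\ge(r\ln r)^{1/3}$. Call a prime $p\mid L$ *free* if $p>y$ and no order is divisible by $pq$ for a prime $q>y$, including $q=p$. Write $L=L_0\prod_{p\text{ free}}p$. Free primes do not divide $L_0$, and by (1) they are at most $r+1$.

**Lemma 1** *We have $\ln L_0=O(y)$, with an absolute constant.*

**Proof** By (1), every prime power dividing $L$ is at most $2r$. It is therefore enough to show that $L_0$ has $O(y/\ln r)$ distinct prime factors. There are $O(y/\ln y)=O(y/\ln r)$ primes up to $y$.

An order $d$ with $j\ge2$ prime factors above $y$, counted with multiplicity, has $\varphi(d)\ge(y-1)^j\ge j(y-1)^2/2$. So at most $2r/(y-1)^2=O(y/\ln r)$ prime factors of $L$ above $y$ fail to be free. □

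### 3.2 Each observation reads at most one free prime

Fix $J\subseteq[g]$, with complement $\bar J$, and consider the region where $t_b\ge r$ for all $b\in J$. There every function in $W$ has period $L$ in each coordinate of $J$. By the Chinese remainder theorem, it is a function of the independent variables
$$w=t_{\bar J}\in\mathbb N^{\bar J},\qquad z=t_J\bmod L_0,\qquad x_p=t_J\bmod p\quad(p\text{ free}).$$

On this region, a member of $W_\lambda$ either vanishes or equals a function of $w$ times $\prod_{b\in J}\lambda_b^{t_b}$. An order contains at most one free prime. Therefore
$$f_{a,o}(w,z,x)=f^0_{a,o}(w,z)+\sum_{p\text{ free}}\ \sum_{\chi\ne1}f^{\chi}_{a,o}(w,z)\,\chi(x_p),\tag{2}$$
where the inner sum runs over the nontrivial characters of $\mathbb F_p^J$.

Call $(a,w,z)$ a *slot*. It *reads* $p$ if $F_a(w,z,\cdot)$ depends on $x_p$. Equivalently, some coefficient $f^\chi_{a,o}$ belonging to $p$ is nonzero at $(w,z)$. Let $P_J$ be the set of primes read by some slot.

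A *witness* for $p$, with action $a$, is a coefficient $f^\chi_{a,o}$ that belongs to $p$ and is not identically zero. We may also regard it as a function of $t\in\mathbb N^g$, through $(w,z)$. This does not change its rank.

**Lemma 2** *Each slot reads at most one free prime. Thus witnesses for different primes with the same action have disjoint supports. Moreover, any choice of one witness $\psi_p$ per prime satisfies*
$$\sum_p(p-1)\operatorname{rk}\psi_p\le r.$$

**Proof** Fix a slot. The vector $(f_{a,o})_o$ is always a standard basis vector, and by (2) it is a sum of functions of the separate $x_p$. Suppose two of these functions are nonconstant. Varying their arguments gives four standard basis vectors $e$, $e+\alpha$, $e+\beta$, $e+\alpha+\beta$, with $\alpha,\beta\ne0$. In the coordinate where $e$ equals $1$, both $\alpha$ and $\beta$ equal $-1$. The fourth vector then has a negative entry, a contradiction.

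The restriction of $W$ to our region is invariant under separate shifts of $w$, $z$ and $x$. By (A), it is the direct sum of its components for the characters of $x$. The component for $\chi$ has dimension at least $\operatorname{rk}f^\chi_{a,o}$. Since $f_{a,o}$ is rational, its coefficients at $\chi,\chi^2,\dots,\chi^{p-1}$ are Galois conjugates, so they have equal rank. Adding dimensions proves the inequality. □

In particular, for every $D>0$,
$$\#\{p:\operatorname{rk}\psi_p>D\}\le\frac r{(y-1)D}.\tag{3}$$

Define the *type* of $t\in\mathbb N^g$ to be $(J,w,z)$, where now $J=\{b:t_b\ge r\}$. There are $(r+L_0)^g$ types. Within one type, the residues $x_p$ for $p\in P_J$ determine all future observations. Lemma 1 gives
$$\ln n\le O(gy)+\max_J\ |J|\sum_{p\in P_J}\ln p.\tag{4}$$

### 3.3 Few functions of low rank have disjoint supports

For $w\in\mathbb N^u$, put
$$\omega(w)=\prod_b(w_b+1),\qquad \Lambda_u(D)=\sum_{w\in\mathbb N^u:\ \omega(w)\le D}\frac1{\omega(w)}.$$
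The indicator of the single point $w$ has rank $\omega(w)$, so we think of $\omega(w)$ as the cost of the address $w$. The next lemma combines (B) with a triangularity argument of the kind used in multivariate interpolation [8].

**Lemma 3** *Let $G$ be a finite abelian group. If $\psi_1,\dots,\psi_k$ are nonzero functions on $\mathbb N^u\times G$ with disjoint supports and ranks at most $D$, then*
$$\sum_i\frac1{\operatorname{rk}\psi_i}\le\Lambda_u(D).$$
*Consequently $k\le D^s\zeta(s)^u$ for every $s>1$.*

**Proof** Take one of the functions, $\psi$. Let $w$ be lexicographically least with $\psi(w,\cdot)\ne0$, and suppose $\psi(w,\cdot)$ involves $e$ characters.

In the matrix of $\psi$, keep the rows $(v,z)$ and the columns $(w-v',z')$, where $v,v'\le w$ coordinatewise. Block $(v,v')$ has entries $\psi(w+v-v',z+z')$. It vanishes when $v$ precedes $v'$ lexicographically, and it has rank $e$ when $v=v'$. Thus $\operatorname{rk}\psi\ge\omega(w)e$. In particular $\omega(w)\le D$, and (B) gives
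$$\frac1{\operatorname{rk}\psi}\le\frac1{\omega(w)}\cdot\frac{|\operatorname{supp}\psi(w,\cdot)|}{|G|}.$$
By disjointness, the functions that share a given $w$ contribute at most $1/\omega(w)$ in total. This proves the first claim.

The second follows by Rankin's trick:
$$k\le\sum_{\omega(w)\le D}\frac D{\omega(w)}\le\sum_{w\in\mathbb N^u}\Big(\frac D{\omega(w)}\Big)^s=D^s\zeta(s)^u.\qquad\square$$

A single run of the system visits a *chain*, a subset of $\mathbb N^g$ that is totally ordered coordinatewise. For functions met by one chain, the dependence on $g$ is only polynomial.

**Lemma 4** *Let $\psi_1,\dots,\psi_k:\mathbb N^g\to\mathbb C$ have disjoint supports and ranks at most $D$, where $D\ge1$. Suppose that for some integer $T\ge1$, adding $T$ to a coordinate that is at least $T$ changes none of their values. If one chain meets the support of every $\psi_i$, then $k=O(g^2D\ln 2D)$.*

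**Proof** For $K\subseteq[g]$ and $w\in\mathbb N^{\bar K}$, the *face* $(K,w)$ consists of the points that equal $w$ outside $K$ and are at least $T$ in every coordinate of $K$. On a face, the $\psi_i$ are functions on $\mathbb Z_T^K$ with disjoint supports. For a point $t$ and an integer $j\ge0$, let $E_j(t)$ be the face with $K=\{b:t_b\ge j\}$ and $w=t_{\bar K}$.

Take one function $\psi$ and a point $t$ of the chain with $\psi(t)\ne0$. For large $j$ we have $E_j(t)=\{t\}$. Let $j$ be least such that $\psi$ is not identically zero on $E_j(t)=(K,w)$. Assign $\psi$ to this face, at *level* $j$.

There is one face at level $0$. Each function involves at most $D$ characters on it, so by (B) it receives at most $D$ functions.

Now let $j\ge1$. By minimality, $I=\{b:t_b=j-1\}$ is nonempty. On the region where the coordinates in $K$ are at least $T$, expand $\psi$ in characters of $\mathbb Z_T^K$, with coefficients $\psi_\chi$ on $\mathbb N^{\bar K}$. By (A), $\sum_\chi\operatorname{rk}\psi_\chi\le D$.

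We claim that $\psi_\chi(w)\ne0$ implies $\operatorname{rk}\psi_\chi\ge j$. Suppose instead that this rank is $d\le j-1$. On the span of the shifts of $\psi_\chi$, each coordinate shift $S$ satisfies $S^T(S^T-1)=0$. Its minimal polynomial has degree at most $d$, so also $S^d(S^T-1)=0$. We can therefore add $T$ to each coordinate of $w$ in $I$ without changing $\psi_\chi(w)$. It follows that $\psi$ is nonzero somewhere on $E_{j-1}(t)$, contrary to the choice of $j$.

Thus $\psi$ involves at most $D/j$ characters on its face. So $j\le D$, and by (B) a face receives at most $D/j$ functions at level $j$.

A face used at a level between $1$ and $h$ is determined by the truncated vector $(\min(t_b,h))_b$ and one element of $I$. Along a chain there are at most $gh+1$ truncated vectors, so there are at most $2g^2h$ such faces. The levels in $(h/2,h]$ therefore receive at most $4g^2D$ functions. Summing over the powers of two $h<2D$ finishes the proof. □

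## 4 Compression with Commuting Actions

### 4.1 The dial register

All our examples have one form. Divide the actions into *clocks* and *counters*, and let $t_C$ be the vector of counts of the counters. A *dial register* is a finite set of cells. Cell $i$ has a clock $b_i$, a prime $p_i$, and an address
$$A_i=\{t:\ t_C=w_i,\ \ t_{b_i}\equiv c_i \pmod{\ell_i}\}.$$
It *fires* at $t$ if $t\in A_i$ and $p_i\mid t_{b_i}$. Each cell is wired to one or more actions. An action returns $1$ if a cell wired to it fires, and $0$ otherwise.

We require that the pairs $(b_i,p_i)$ be distinct, that no $p_i$ divide any $\ell_j$, and that cells wired to a common action have disjoint addresses. The observations are eventually periodic functions of the action counts, so this defines a finite commuting system. Unless we say otherwise, every cell is wired to every action.

**Lemma 5** *A dial register satisfies*
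$$\operatorname{rank}V\le1+\sum_i\omega(w_i)\,\ell_i\,p_i,\qquad n\ge\prod_ip_i.$$
*If it has one clock and one counter, and every cell is wired to the clock, then also $m\ge\prod_ip_i$.*

**Proof** The firing indicator of cell $i$ is the indicator of $t_C=w_i$ times a function of $t_{b_i}$ with period $\ell_ip_i$. Its rank is at most $\omega(w_i)\ell_ip_i$. Each $f_{a,1}$ is a sum of these indicators, and $f_{a,0}=1-f_{a,1}$. This bounds the rank.

For each tuple of residues $(x_i\bmod p_i)_i$, choose $t$ with $t_C=0$, with every clock count divisible by every $\ell_j$, and with $t_{b_i}\equiv x_i\pmod{p_i}$. Suppose $t$ and $t'$ come from tuples that differ at $i$. Choose $v\in A_i$ with $v_{b_i}\equiv-x_i\pmod{p_i}$. Both $t+v$ and $t'+v$ lie in $A_i$, and cell $i$ fires only at the first. An action wired to that cell distinguishes them.

For the last claim, run the clock for $\prod_i\ell_ip_i$ steps, advance the counter once, and repeat past the largest $w_i$. This single action sequence performs all the comparisons above. The chosen states thus emit distinct observation sequences, which gives an identity submatrix of $U$ of order $\prod_ip_i$. □

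### 4.2 Exponential Compression Needs Linearly Many Actions

With many actions, addresses are almost free. The limit then comes from the order of an abelian matrix group, which we estimate as in Landau's bound on the order of a permutation [9].

**Theorem 1** *For $1\le g\le r$,*
$$\ln N(g,r)=O\big(\sqrt{gr\ln(2r/g)}\big).$$
*For each fixed $\varepsilon>0$ and large $r$, this is tight up to a constant factor when $r^\varepsilon\le g\le r$. In particular, $N(g,r)=2^{\Omega(r)}$ if and only if $g=\Omega(r)$.*

**Proof** *Upper bound.* The state at $t$ is determined by the operator $S^t=\prod_bS_b^{t_b}$. Let $\tilde\lambda$ be $\lambda$ with its zeros replaced by ones. Let $\tilde S_b$ act on $W_\lambda$ as the scalar $\tilde\lambda_b$, and let $G$ be the group generated by the $\tilde S_b$. On any invariant subspace where $S_b$ is invertible, $S_b=\tilde S_b$.

Given $t$, put $Y_0=W$ and $Y_b=S_b^{t_b}Y_{b-1}$. Let $v_b$ be least with $S_b^{v_b}Y_{b-1}=Y_b$. The spaces $S_b^jY_{b-1}$ decrease strictly until they stabilize. Hence $\sum_bv_b\le r$, and $S_b$ is invertible on $Y_b$ whenever $v_b<t_b$. Since $S^vW=Y_g\subseteq Y_b$, we get $S^t=\tilde S^{t-v}S^v$. Therefore
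$$n\le\binom{r+g}g|G|.$$

The dual of $G$ is the subgroup of $(\mathbb C^\times)^g$ generated by the $\tilde\lambda$. One generator from each conjugacy class suffices. Split each into parts of prime-power order $q$, and fix $X\ge3$.

The parts with $q\le X$ generate at most $\operatorname{lcm}(1,\dots,\lfloor X\rfloor)^g=e^{O(gX)}$ elements. The other parts have $\varphi(q)\ge2$, and a product of such numbers is at least their sum. So (1) gives $\sum q\le2\sum\varphi(q)\le2r$ over these parts, and hence $\sum\ln q\le2r(\ln X)/X$.

With $\rho=2r/g$, we have shown
$$\ln n\le g\ln(e\rho)+O(gX)+2r(\ln X)/X.$$
Taking $X=3\sqrt{\rho\ln\rho}$ gives the bound.

*Lower bound.* Suppose $\binom{\lceil g/2\rceil}j\ge r$. Put $R=(r-1)/2^j$ and $h=\lfloor\min(g,R)/2\rfloor$, and suppose $h\ge1$. Let $X$ be the largest prime with $\sum_{p\le X}p\le R/h$.

Use $h$ clocks, with one cell for each clock and each prime up to $X$. There are fewer than $r$ cells. We can thus give them $\ell_i=1$ and distinct 0/1 vectors $w_i$ with exactly $j$ ones. By Lemma 5 the rank is at most $r$, and Chebyshev's estimates give
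$$\ln n\ge h\sum_{p\le X}\ln p=\Omega\big(\sqrt{hR\ln(R/h)}\big).\tag{5}$$
For $g\ge r^\varepsilon$, take $j=\lceil2/\varepsilon\rceil$. Then $R=\Theta_\varepsilon(r)$, $h=\Theta_\varepsilon(g)$ and $R/h\ge2$, as required. □

### 4.3 The Exponent for Any Number of Actions

We now come to the main result. Write
$$\beta_c(s)=\frac{s+c\ln\zeta(s)}{2s+1},\qquad\theta(c)=\inf_{s>1}\beta_c(s).$$
As an infimum of increasing affine functions of $c$, the function $\theta$ is nondecreasing, concave and upper semicontinuous. It is therefore continuous on $[0,\infty)$, with $\theta(0)=1/3$.

We have $\theta(c)<1/2$, because $c\ln\zeta(s)<1/2$ for large $s$. For $c>0$, the function $\beta_c$ tends to infinity as $s\to1$ and to $1/2$ as $s\to\infty$. So its infimum is attained, and exceeds $1/3$. Finally, $\theta(c)\to1/2$ as $c\to\infty$, since $\beta_c(s)\ge s/(2s+1)$ and $\beta_c\to\infty$ uniformly for bounded $s$. For example, $\theta(0.1)\approx0.398$, $\theta(1)\approx0.452$ and $\theta(10)\approx0.472$.

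**Theorem 2** *As $r\to\infty$, uniformly for $1\le g\le r$,*
$$\ln N(g,r)=\sqrt g\;r^{\theta(g/\ln r)+o(1)}.$$

**Proof** By passing to subsequences, we may assume that $g/\ln r\to c\in[0,\infty]$.

Suppose $c=\infty$. Theorem 1 gives the upper bound. For the lower bound, fix a small $\varepsilon>0$ and use (5) with $j=\lceil\varepsilon\ln r\rceil$. For large $r$ we have $\binom{\lceil g/2\rceil}j\ge(g/2j)^j\ge r$, $R\ge r^{1-\varepsilon}$ and $h\ge gr^{-\varepsilon}/4$. Hence $\ln n=\Omega(\sqrt{gr}\,r^{-\varepsilon})$.

From now on $c<\infty$, so $g=r^{o(1)}$.

*Upper bound.* Fix $s>1$ with $\beta=\beta_c(s)<1/2$. Since $\beta>1/3$, we may take $y=r^\beta$. Put $D=r^{1-2\beta}$. For each $J$, choose one witness per prime in $P_J$. Apply (3) to those of rank above $D$, and apply Lemma 3 to the others, one action at a time. This gives
$$|P_J|\le\frac r{(y-1)D}+gD^s\zeta(s)^g\le r^{\beta+o(1)},$$
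because $s(1-2\beta)+c\ln\zeta(s)=\beta$. By (4), $\ln n\le r^{\beta+o(1)}$. Now take the infimum over $s$.

*Lower bound for $c=0$.* Use one clock and no counters. Take $k$ cells with $\ell_i=k$, distinct residues $c_i$, and the first $k$ primes above $k$. The rank is at most $k^{3+o(1)}$, and $n\ge2^k$.

*Lower bound for $c>0$.* Let $s$ minimize $\beta_c$, and write $\theta=\theta(c)$ and $\mu=-\zeta'(s)/\zeta(s)$. The equations $\beta_c(s)=\theta$ and $\beta_c'(s)=0$ give
$$c\mu=1-2\theta,\qquad c\,(s\mu+\ln\zeta(s))=\theta.$$

Use one clock and $u=g-1$ counters. Draw $w\in\mathbb N^u$ with probability $\omega(w)^{-s}\zeta(s)^{-u}$. Its coordinates are independent and identically distributed, and $\ln(w_b+1)$ has mean $\mu$. By the weak law of large numbers, there is a set of vectors of total probability $1-o(1)$ on which $\ln\omega(w)=(\mu+o(1))u$.

Each vector in this set has $\omega(w)=r^{1-2\theta+o(1)}$ and probability $r^{-\theta+o(1)}$. So the set has at least $r^{\theta-o(1)}$ elements.

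For a small fixed $\varepsilon>0$, assign $k=\lfloor r^{\theta-\varepsilon}\rfloor$ of these vectors to the first $k$ primes, with $\ell_i=1$. By Lemma 5, the rank is at most $r^{1-2\theta+o(1)}k^{2+o(1)}\le r$, and $\ln n\ge k\ln2$. Let $\varepsilon\to0$. □

Theorems 1 and 2 also hold with diversity in place of the number of states. The column $f_{a,o}(\cdot+v)$ depends on $v$ only through its state, so the diversity is at most $grn+1$. In the examples above, all actions share one 0/1 observation function $F$. The matrix $(F(t+v))$ is symmetric, so their diversity is at least $n$.

### 4.4 A Fixed Number of Actions

For fixed $g$ the exponent is $1/3$, but each additional action multiplies the order of $\ln N$ by $(\ln r)^{1/3}$.

**Theorem 3** *For fixed $g\ge2$, as $r\to\infty$,*
$$\ln N(g,r)\sim\big(\kappa_g\,r\ln^{g+1}r\big)^{1/3},\qquad\kappa_g=\frac g{4\cdot3^{g-1}(g-1)!}.$$

**Proof** We use the standard estimates
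$$\Lambda_u(D)\sim\frac{\ln^uD}{u!}\ \ (u\text{ fixed}),\qquad\sum_{p\le X}\ln p\sim X,\qquad\sum_{p\le X}\sqrt p\sim\frac{2X^{3/2}}{3\ln X}.$$
They imply that, as $Z\to\infty$, any set $Q$ of primes with $\sum_{p\in Q}\sqrt{p-1}\le Z$ satisfies
$$\sum_{p\in Q}\ln p\le(1+o(1))(Z\ln Z)^{2/3}.\tag{6}$$
To see this, put $X=(Z\ln Z)^{2/3}$ and $\eta=\ln X/\sqrt{X-1}$. For large $X$, the difference $\ln p-\eta\sqrt{p-1}$ is nonnegative exactly when $p\le X$. So the left side of (6) is at most $\eta Z+\sum_{p\le X}(\ln p-\eta\sqrt{p-1})$. This is $(1+o(1))X$, since $\sum_{p\le X}\sqrt{p-1}\sim Z$ and $\eta Z=O(X)$.

*Upper bound.* Take $y=(r\ln r)^{1/3}$ and $D=r^{1/3}\ln r$. Fix $J\ne\emptyset$ and choose witnesses. By (3), the primes with witnesses of rank above $D$ contribute $O(r^{1/3})$ to (4). For the other primes, Cauchy–Schwarz and Lemmas 2 and 3 give
$$\Big(\sum_p\sqrt{p-1}\Big)^2\le\Big(\sum_p(p-1)\operatorname{rk}\psi_p\Big)\Big(\sum_p\frac1{\operatorname{rk}\psi_p}\Big)\le rg\,\Lambda_{g-|J|}(D).$$
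If $|J|=1$, the right side is $(4\kappa_g+o(1))\,r\ln^{g-1}r$, and (6) gives the claimed bound. If $|J|\ge2$, the contribution to (4) is $O((r\ln^gr)^{1/3})$. This is of lower order, as is the term $O(gy)$.

*Lower bound.* Fix a small $\varepsilon>0$, and put
$$X=(1-\varepsilon)^g(\kappa_gr\ln^{g+1}r)^{1/3},\qquad Z=\sum_{\varepsilon X<p\le X}\sqrt p,\qquad\Lambda=g\,\Lambda_{g-1}(X^{1-\varepsilon}).$$
Use one clock and $g-1$ counters. Give each pair $(a,w)$ with $a\in[g]$ and $\omega(w)\le X^{1-\varepsilon}$ the quota $Z/(\Lambda\omega(w))$. The quotas sum to $Z$.

Go through the primes in $(\varepsilon X,X]$ in increasing order. Give each pair a consecutive block, ending when its sum of square roots reaches the quota or the primes run out. Every prime is used. Each quota is at least $X^{1/2+\varepsilon-o(1)}$, so it is exceeded by a factor of at most $1+o(1)$.

Since $\Lambda\to\infty$, each block has $o(X/\ln X)$ primes. By the prime number theorem, its largest and smallest primes have ratio $1+o(1)$. These estimates are uniform over the blocks.

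If the block of $(a,w)$ has $\ell$ primes, give them cells wired only to $a$, with counter vector $w$ and distinct residues modulo $\ell$. Since $\ell<\varepsilon X$, none of our primes divides $\ell$. The block's contribution to the rank bound of Lemma 5 is
$$\omega(w)\,\ell\sum p\le(1+o(1))\,\omega(w)\Big(\sum\sqrt p\Big)^2\le(1+o(1))\frac{Z^2}{\Lambda^2\omega(w)}.$$
Summing over the pairs bounds the rank by $(1+o(1))Z^2/\Lambda$.

Here $Z^2\le(4+o(1))X^3/\ln^2r$ and $\Lambda\sim4\kappa_g(1-\varepsilon)^{g-1}\ln^{g-1}r$. So the rank is at most $r$ when $r$ is large. Also $\ln n\ge(1-\varepsilon-o(1))X$. Let $\varepsilon\to0$. □

### 4.5 The Gain over Linear PSRs Is Smaller

For the rotate register, the POMDP and the linear PSR have the same size. With commuting actions the two comparisons separate. An s-test follows a single chain, and by Lemma 4 it can read only a limited number of primes.

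**Theorem 4** *There are absolute constants $c_1,c_2>0$ such that, for all large $r$ and all $g\ge2$,*
$$c_1\,r^{1/3}\ln r\le\ln M(g,r)\le c_2\,g^2r^{1/3}\ln r.$$

**Proof** For the lower bound, use the construction of Theorem 3 with $g=2$, keeping only the pairs $(a,w)$ in which $a$ is the clock. This halves $\Lambda$, which we offset by dividing $X$ by $2^{1/3}$. The last part of Lemma 5 gives $\ln m=\Omega(r^{1/3}\ln r)$.

For the upper bound, take $y=gr^{1/3}\ln r$ and $D=r^{1/3}/(g^2\ln r)$. Fix a type $(J,w,z)$ and an s-test. From every starting point of this type, the test passes through the same sequence of slots for $J$. Let $Q$ be the set of primes these slots read. On this type, the outcome of the test is a function of $(x_p)_{p\in Q}$.

For each $p\in Q$, choose a witness that is nonzero at one of these slots. The run from any one starting point is a chain that meets the supports of all these witnesses. They satisfy the periodicity condition of Lemma 4 with $T=rL$. Apply (3) to those of rank above $D$, and Lemma 4 to the others, one action at a time. If $D<1$ there are no others. We obtain
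$$|Q|\le\frac r{(y-1)D}+O(g^3D\ln r)\le B$$
for an integer $B=O(gr^{1/3})$ that does not depend on the type or the test.

There are at most $(r+1)^B$ sets of at most $B$ free primes. For each, the functions of its residues form a space of dimension at most $(r+1)^{gB}$. Adding over the sets and the types,
$$m\le(r+L_0)^g\,(r+1)^{(g+1)B}.$$
By Lemma 1, $\ln m=O(gy+gB\ln r)=O(g^2r^{1/3}\ln r)$. □

Thus, when $g\sim c\ln r$ with $c>0$, the examples of Theorem 2 need $\exp(r^{\theta(c)+o(1)})$ POMDP states but have linear PSRs of size at most $\exp(r^{1/3+o(1)})$.

### 4.6 Automata, Fourier sparsity and e-tests

With one binary observation function, an EPSR is essentially a weighted automaton with outputs in $\{0,1\}$. Kiefer and Widdershoven [6] call these *image-binary automata*, and note that converting one of size $r$ to a deterministic automaton takes $2^r$ states in the worst case. Unambiguous automata are a special case. For those, over one letter, Okhotin [4] found the cost $\exp(\Theta((r\ln^2r)^{1/3}))$. Our interleaving of prime cycles in residue classes, and with it the example for $c=0$, follows his construction. The related question of the least rank of a 0/1 circulant with distinct rows goes back to Ingleton [10].

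Theorems 1 and 2 also give the determinization cost for commutative languages over $g$ letters, for both kinds of automata. An automaton of size $r$ yields a system with $\operatorname{rank}V\le r+1$. Conversely, the firing set of a cell is accepted by a partial deterministic automaton with $\omega(w_i)\ell_ip_i$ states, and disjoint addresses make the union unambiguous.

When the actions are bit flips, the rank of a Boolean observation function is its Fourier sparsity. Sanyal [5] proved that sparsity $r$ forces Fourier dimension $O(\sqrt r\log r)$. Applying the uncertainty principle to the coefficient functions of a partial Fourier expansion is an idea from his proof. Lemmas 3 and 4 supply what is needed when the actions do not form a group.

## 5 Conclusions and Future Work

For deterministic systems with $g\le r$ commuting actions, we determined the exponent of the best compression that an EPSR achieves over POMDPs and over the diversity representation. It undergoes a continuous transition, governed by the zeta function, when $g$ is of order $\ln r$. Compression over linear PSRs has no transition at that scale.

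Our limits concern the EPSR of [1], in which every e-test prediction is linear in the state. They do not apply to arbitrary nonlinear decoding. For instance, a maximal-length shift register has one action and $2^k-1$ states, yet its next $k$ outputs determine its state.

Two questions remain. Theorem 4 does not determine the exponent of $\ln M(g,r)$ when $g$ is a power of $r$. We also do not know which weaker restrictions than commutativity rule out exponential compression.
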